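# Online Learning with a Hint in Every Norm: Nearly Tight, Dimension-Free Regret for Every Convex Set

Claude

*Autonomous unpublished manuscript*

## Abstract

In online linear optimization with hints, the player is shown a vector that has correlation at least $\alpha$ with the coming loss vector. We determine the minimax regret of this game up to a factor of $O(\log\log T)$. The result holds for every compact convex action set in dimension $d\ge2$, losses ranging over the unit ball of any norm, every $\alpha\le1/4$, and every number $B$ of bad hints. All constants are universal. Valid hints reduce the game to the hint-free game on the hardest thin cap of the action set, and bad hints add the hint-free regret of about $B/\alpha$ rounds. It follows that logarithmic regret is possible exactly on strongly convex sets, and that for fixed $\alpha$ hints can at best square the average regret. We also obtain tight rates for $\ell_q$ balls, $2\le q<\infty$, in all dimensions.

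## 1 Introduction

Without side information, the difficulty of online linear optimization is understood in every geometry. When the losses range over the unit ball of a norm, the minimax regret on a convex set $\mathcal K$ is within a factor of two of its sequential Rademacher complexity $\mathfrak R_T(\mathcal K)$ [13, 14]. This statement loses nothing in the dimension, so it distinguishes between problems as different as prediction with experts and learning in $\ell_q$.

Dekel, Flajolet, Haghtalab and Jaillet [8] asked what the player gains from a *hint*, a vector $v_t$ revealed before round $t$ that satisfies $c_t^\top v_t\ge\alpha\|c_t\|$ for the coming loss vector $c_t$. They proved that the regret becomes logarithmic on strongly convex sets and remains of order $\sqrt T$ on polyhedra. We answer their question in the generality of the hint-free theory.

A *cap* of depth $h$ is the part of $\mathcal K$ within distance $h$ of a supporting hyperplane. Define
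$$\Gamma_n=\sup\big\{\mathfrak R_n(A)-\alpha nh:\ h\ge0,\ A\text{ is a cap of }\mathcal K\text{ of depth }h\big\}.$$
Let $V_{T,B}$ be the minimax regret over $T$ rounds when at most $B$ hints violate the guarantee, and let $b=\min\{T,\lceil B/\alpha\rceil\}$. Our main result is that, for $d\ge2$, $T\ge2$ and $\alpha\le1/4$,
$$\mathfrak R_b(\mathcal K)+\max_{1\le n\le T}\Gamma_n\log\frac{2T}{n}\ \lesssim\ V_{T,B}\ \lesssim\ \mathfrak R_b(\mathcal K)+\sum_{k=0}^{\lfloor\log T\rfloor}\Gamma_{2^k}.\tag{1}$$
Throughout, logarithms are in base 2, and $\lesssim$ and $\asymp$ hide only universal constants unless we say otherwise.

The $k$-th term of the sum is at most the maximum on the left divided by $\log(2T/2^k)$. The two sides of (1) therefore differ by at most a harmonic sum, which is $O(\log\log T)$. We do not close this gap in general. It is absent from the logarithmic and polynomial rates computed in Section 6.

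In Section 3, we give a hint-free algorithm whose regret depends only on the complexity of the nearly optimal actions. In Section 4, we run it in one extra dimension and obtain the upper bound. The resulting algorithm does not need to know $\alpha$, $B$ or $T$. It calls optimal hint-free algorithms as subroutines, and we make no claim about its running time.

In Section 5, we prove the lower bound using a hint that never changes. Up to $O(\log\log T)$, adversarially changing hints are thus no harder than the worst constant hint. Section 6 derives consequences.

### 1.1 Comparison with Earlier Work

Dekel et al. [8] measure correlation in the Euclidean norm. For symmetric sets, they obtain regret $O(d\log T)$ under strong convexity and $O(T^{(q-2)/(q-1)})$ under $q$-uniform convexity. The second bound is exponential in $d$ when the hints are arbitrary. Their lower bounds allow any compact set of losses, whereas ours use the whole unit ball.

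The closest work is by Bhaskara, Cutkosky, Kumar and Purohit [4], who treat unit balls of uniformly convex Banach spaces. They prove dimension-free bounds of $O((1+\sqrt B)\alpha^{-1}\log T)$ for $q=2$ and $O(T^{(q-2)/(q-1)})$ for $q>2$. They match the latter in dimension $T+1$ and give a smaller lower bound in the plane. Their hints need only satisfy $c_t^\top v_t\ge\alpha\|c_t\|^2$, which agrees with our condition for losses of unit norm. Later papers treat several hints [5] and infrequent hints [6], and curvature has also been used under growth or stochastic assumptions [10, 11, 16].

These upper bounds all rely on curvature. Curvature alone does not determine the regret in high dimension. Section 6 shows that sets with the same modulus of convexity can have different regret exponents, and that hints can improve the exponent on a set with flat faces.

We borrow several ideas.

- Moving a hint-free action along $-v_t$ is from [8]. Moving it by a strictly concave amount is from [4], and learning the size of the move appears in [7].
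- Fixed points of local complexities come from statistical learning [2]. Rakhlin, Shamir and Sridharan [12] localized online algorithms to shrinking sets of comparators.
- Simulating a random sign by a majority is used in [3], and adversaries whose mean follows past losses are used in [1, 10].
- Lemma 2.4(b) is a martingale counterpart of a classical scaling property of the modulus of smoothness [9].

## 2 Preliminaries

Fix $d\ge2$ and a norm $\|\cdot\|$ on $\mathbb R^d$ for the loss vectors. Actions and hints are measured in the dual norm $\|\cdot\|_*$. The action set $\mathcal K$ is compact and convex, with diameter $D>0$. It need not be symmetric or have an interior.

On round $t$, the player sees $v_t$ with $\|v_t\|_*\le1$, chooses $x_t\in\mathcal K$, and then sees $c_t$ with $\|c_t\|\le1$. The regret is $\sum_tc_t^\top x_t-m(\sum_tc_t)$, where
$$m(L)=\min_{x\in\mathcal K}L^\top x.$$
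The function $m$ is concave and positively homogeneous, hence superadditive. Given $\alpha\in(0,1]$, a hint is *bad* if $c_t^\top v_t<\alpha\|c_t\|$. We write $V_T=V_{T,0}$. Our algorithms are deterministic, and our lower bounds also hold for randomized players.

Let $\epsilon_1,\epsilon_2,\dots$ be independent uniform signs. A *tree* of depth $n$ is a sequence of vectors $z_1,\dots,z_n$ of norm at most one, where $z_i$ is a function of $\epsilon_1,\dots,\epsilon_{i-1}$. Its *sum* is $Z=\sum_i\epsilon_iz_i$. For a compact convex set $A$, let
$$\mathfrak R_n(A)=\sup_{z}\ \mathbb E\max_{x\in A}Z^\top x,\qquad \mathfrak R_0(A)=0.$$

**Proposition 2.1** ([13]). *In any finite-dimensional normed space, the minimax regret of $n$ rounds of online linear optimization on $A$, without hints and with losses in the unit ball, lies between $\mathfrak R_n(A)$ and $2\mathfrak R_n(A)$.*

By convexity and compactness, a deterministic strategy achieves the upper bound. The bound also holds at earlier times, since the adversary may continue with zero losses.

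We use the following *majority device* several times. Draw $j$ fresh signs and let $\epsilon$ be the sign of their sum, with ties decided by the first sign. Then $\epsilon$ is uniform, and the conditional mean of the sum given $\epsilon$ is $\kappa_j\epsilon$. Here $\kappa_j$ is the mean absolute value of the sum, and $\kappa_j\ge\sqrt{j/2}$ by Khinchin's inequality [15].

The quantity $\mathfrak R_n(A)$ is monotone in $A$ and in $n$, subadditive in $n$, invariant under translations, and homogeneous under dilations. Also, $\mathfrak R_1(A)=\frac12\operatorname{diam}A$. Repeating each step of a tree $j$ times, following the majority signs, and applying Jensen's inequality gives
$$\mathfrak R_{jn}(A)\ge\sqrt{j/2}\;\mathfrak R_n(A),\qquad\text{and so}\qquad\mathfrak R_n(A)\ge\sqrt{n/8}\,\operatorname{diam}A.\tag{2}$$

**Definition 2.2.** *For $\|u\|=1$, let $g_u(x)=u^\top x-m(u)$. The cap of depth $h\ge0$ in direction $u$ is $\mathcal K(u,h)=\{x\in\mathcal K:g_u(x)\le h\}$. For $a\ge0$, let*
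$$\gamma_n(a)=\sup_{u,h}\big\{\mathfrak R_n(\mathcal K(u,h))-ah\big\}.$$

Thus $\Gamma_n=\gamma_n(\alpha n)$ and $\gamma_n(0)=\mathfrak R_n(\mathcal K)$. Our proofs pass through a second quantity. It measures the regret that noise can cause once the cumulative loss is far from the origin.

**Definition 2.3.** *A triple $(v,L,z)$ is $(n,a)$-admissible if $\|v\|_*=1$, $L^\top v\ge a$, and $z$ is a tree of depth $n$ with $z_i^\top v=0$ for all $i$. Its value is $m(L)-\mathbb E\,m(L+Z)$. Let $\sigma_n(a)$ be the supremum of these values.*

Given unit vectors $u,v$ with $u^\top v=1$, we can split any tree as $z_i=z_i'+(z_i^\top v)u$. Its sum becomes
$$Z=Z'+\zeta u.\tag{3}$$
Here $z'/2$ is a tree orthogonal to $v$, and $\mathbb E\zeta=0$, $\mathbb E\zeta^2\le n$, $|\zeta|\le n$.

**Lemma 2.4.** *Let $j\ge1$ be an integer and $R=\mathfrak R_n(\mathcal K)$.*

*(a) $\sigma_n(a)$ is nonincreasing in $a$, is nondecreasing and subadditive in $n$, and is at most $R$.*

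*(b) $\sigma_n(a)\le2\sigma_{jn}(ja)\le2j\,\sigma_n(ja)$.*

*(c) $\sigma_n(a)\ge\min\{R/6,\ R^2/(144aD)\}$.*

*(d) $\sqrt{nD\eta}\le288\,\sigma_n(a)+a\eta$ for all $\eta\in[0,D]$.*

*Proof.* (a) Monotonicity is immediate. Subadditivity holds because adding part of the tree to $L$ does not change $L^\top v$. The last claim follows from $m(L)-m(L+Z)\le-m(Z)$.

(b) Take an $(n,a)$-admissible triple. Replace $L$ by $jL$. Replace step $i$ by $2j^2$ steps equal to $(j/\kappa_{2j^2})z_i$, and let $\epsilon_i$ be their majority sign. The new triple is $(2j^2n,ja)$-admissible, and its sum has conditional mean $jZ$ given the majority signs. Jensen's inequality and (a) give
$$j\sigma_n(a)\le\sigma_{2j^2n}(ja)\le2j\,\sigma_{jn}(ja)\le2j^2\sigma_n(ja).$$

(c) Split a tree as in (3). Since $d\ge2$, the vector $u$ is orthogonal to some unit vector. So $Z$ is the sum of three tree sums, $Z'/2$, $Z'/2$ and $\zeta u$, each orthogonal to a unit vector. By compactness, there are therefore a unit vector $v$ and a tree orthogonal to it with
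$$-\mathbb E\,m(Z)\ge R/3.\tag{4}$$
Take a unit vector $u$ with $u^\top v=1$. Since $m(au+Z)\le m(Z)+m(au)+aD$, we have $\sigma_n(a)\ge R/3-aD$. This is at least $R/6$ when $a\le a_0:=R/(6D)$. For $a>a_0$, take $j=\lceil a/a_0\rceil\le2a/a_0$. Then (b) gives $\sigma_n(a)\ge\sigma_n(a/j)/(2j)\ge R^2/(144aD)$.

(d) By (2), $nD^2\le8R^2$. If $\sigma_n(a)\ge R/6$, then $\sqrt{nD\eta}\le3R\le18\sigma_n(a)$. Otherwise, (c) gives
$$\sqrt{nD\eta}\le a\eta+\frac{nD}{4a}\le a\eta+\frac{2R^2}{aD}\le a\eta+288\,\sigma_n(a).\qquad\square$$

## 3 Improved Regret Bounds from Nearly Optimal Actions

This section does not involve hints. Let $P$ be a compact convex set in a finite-dimensional normed space, and let $m_P(L)=\min_{p\in P}L^\top p$. The player starts from a given cumulative loss $L_0$. It then receives any number of losses $\ell_t$, subject to $\|\ell_t\|\le1$ and $\sum_t\|\ell_t\|\le n$ for a known integer $n$. Write $L_t=L_0+\ell_1+\dots+\ell_t$.

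On every compact convex $A\subseteq P$ there is a *base algorithm* with regret at most $4\mathfrak R_n(A)$ at all times. It holds its action until the norms of the pending losses sum to at least one, and then passes half of their sum to the strategy of Proposition 2.1. There are at most $n$ nonzero batches, including an unfinished one.

We run the base algorithm only on the nearly optimal actions
$$N(L,\lambda)=\{p\in P:L^\top p\le m_P(L)+\lambda\}.$$
The best action may later leave this set. To do so it must make up a deficit of $\lambda$, and the base algorithm earns most of that amount by following it. This pays for a restart once $\lambda$ exceeds the base algorithm's regret by a constant factor. Accordingly, let
$$\lambda_n(L)=\inf\{\lambda>0:\mathfrak R_n(N(L,\lambda))\le\lambda/6\}.$$
For $\lambda\ge\lambda'>0$, the set $N(L,\lambda)$ lies in the dilation of $N(L,\lambda')$ by $\lambda/\lambda'$ about a minimizer of $L$. Together with monotonicity in $\lambda$, this gives
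$$\mathfrak R_n(N(L,\lambda))\le\lambda/6\quad\text{and}\quad\operatorname{diam}N(L,\lambda)\le\lambda/3\qquad\text{for all }\lambda\ge\lambda_n(L).\tag{5}$$

> **Algorithm 1** $\mathcal A_{\rm local}(P,n,L_0)$
>
> Play in phases. In a phase that begins after round $\tau$:
> 1. Set the *level* $\lambda=2\max_{0\le s\le\tau}\lambda_n(L_s)$, and start a new base algorithm on $A=N(L_\tau,\lambda)$.
> 2. End the phase after round $t$ if (i) $A$ contains no minimizer of $L_t$ over $P$, or (ii) $\lambda_n(L_t)>\lambda$.

**Lemma 3.1.** *After any number $T$ of rounds, the actions $p_t$ of Algorithm 1 satisfy*
$$\sum_{t=1}^T\ell_t^\top p_t\le m_P(L_T)-m_P(L_0)+4\max_{0\le t<T}\lambda_n(L_t).$$

*Proof.* Consider a phase with rounds $\tau+1,\dots,t$ and level $\lambda$. Define its *excess* as its total loss minus $m_P(L_t)-m_P(L_\tau)$. We must bound the sum of the excesses.

The phase did not end before round $t$. Hence $\lambda_n(L_{t-1})\le\lambda$, and $A$ contains a minimizer $y$ of $L_{t-1}$. Let $y'$ minimize $L_t$ over $P$, and put $\Delta=\|y-y'\|_*$. The numbers $L_{t-1}^\top(y'-y)$ and $L_t^\top(y-y')$ are nonnegative and sum to $\ell_t^\top(y-y')$, so each is at most $\Delta$.

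We claim that $\Delta\le\lambda/3$. Both $y$ and $y'$ lie in $N(L_{t-1},\max\{\lambda,\Delta\})$. By (5), $\Delta\le\max\{\lambda,\Delta\}/3$, which proves the claim. It follows that every point $p$ of the segment $[y,y']$ satisfies $L_t^\top p\le m_P(L_t)+\lambda/3$.

By (5), the base algorithm has regret at most $2\lambda/3$ in this phase. Comparing it with any $p\in[y,y']\cap A$ shows that the excess is at most
$$\lambda-\big(L_\tau^\top p-m_P(L_\tau)\big).$$
Taking $p=y$ bounds the excess by $\lambda$. If (i) holds, then $y'\notin A$, so the segment contains a point $p$ with $L_\tau^\top p=m_P(L_\tau)+\lambda$. In that case the excess is at most zero.

Only the last phase and the phases ended by (ii) can therefore contribute. Levels never decrease, and they more than double after (ii). The total excess is thus at most twice the last level. $\square$

## 4 Improved Regret Bounds for Arbitrary $\mathcal K$

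To use the hints, we let the player choose both a point $x$ and a distance $s$ by which to move it along $-v_t$. The room available at $x\in\mathcal K$ is
$$\delta(x)=\min_{\|u\|=1}g_u(x)\in[0,D/2].$$
This function is concave. If $0\le s\le\delta(x)$ and $\|v\|_*\le1$, then $g_u(x-sv)\ge0$ for every unit $u$, so $x-sv\in\mathcal K$.

Let $\psi(s)=s-s^2/(2D)$, whose derivative lies in $[1/2,1]$ on $[0,D/2]$. Define the compact convex set
$$\widehat{\mathcal K}=\{(x,s):x\in\mathcal K,\ 0\le s\le\psi(\delta(x))\}.$$
The loss of the action $x-sv_t$ is linear in $(x,s)$, with *virtual loss vector* $\hat c_t=(c_t,-c_t^\top v_t)$. We measure virtual losses by $\|(c,\beta)\|=\max\{\|c\|,|\beta|\}$, so that $\|\hat c_t\|=\|c_t\|$.

Good hints make the cumulative virtual loss favor large $s$. Every mixture of nearly optimal points must then lie close to the upper boundary of $\widehat{\mathcal K}$. The next lemma shows that such a mixture has little correlation with any tree.

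**Lemma 4.1.** *There is a universal constant $C$ with the following property. Let $(Z,\xi)$ be the sum of a tree of depth $n$ in $\mathbb R^d\times\mathbb R$. Let $(X,s)\in\widehat{\mathcal K}$ be any function of the signs, and put $\eta=\psi(\delta(\mathbb EX))-\mathbb Es$. Then, for all $a\ge0$,*
$$\mathbb E[Z^\top X+\xi s]\le C\sigma_n(a)+a\eta/12.$$

*Proof.* Let $\bar\delta=\delta(\mathbb EX)$. Choose unit vectors $u,v$ with $g_u(\mathbb EX)=\bar\delta$ and $u^\top v=1$. Put $Y=X-\delta(X)v\in\mathcal K$, and define
$$A_1=g_u(Y)=g_u(X)-\delta(X),\qquad A_2=\delta(X)-\bar\delta,\qquad A_3=\psi(\delta(X))-s.$$
Then $A_1,A_3\in[0,D]$ and $\mathbb EA_1=-\mathbb EA_2$. Expanding the quadratic $\psi$ about $\bar\delta$ gives
$$\eta=\psi'(\bar\delta)\,\mathbb EA_1+\frac{\mathbb EA_2^2}{2D}+\mathbb EA_3.$$
All three terms are nonnegative. Hence $\mathbb EA_1\le2\eta$, and $\mathbb EA_i^2\le2D\eta$ for each $i$. Also, $\eta\le D$ by its definition.

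Split $Z=Z'+\zeta u$ as in (3). We have $u^\top(X-\mathbb EX)=A_1+A_2$ and $|s-\psi(\bar\delta)|\le|A_2|+A_3$. Both $\zeta$ and $\xi$ have mean zero and second moment at most $n$. By the Cauchy–Schwarz inequality,
$$\mathbb E[\zeta\,u^\top X+\xi s]\le4\sqrt{2nD\eta}.$$

For the remaining term, note that $Z'^\top X=Z'^\top Y$ and
$$m(au-Z'/2)\le(au-Z'/2)^\top Y=m(au)+aA_1-Z'^\top Y/2.$$
The triple $(v,au,-z'/2)$ is $(n,a)$-admissible, so $\mathbb E\,Z'^\top X\le2\sigma_n(a)+4a\eta$.

Adding the two bounds and using Lemma 2.4(d), we obtain
$$\mathbb E[Z^\top X+\xi s]\le C_0\big(\sigma_n(a)+a\eta\big)$$
for a universal $C_0$ and every $a\ge0$. Apply this with $a/j$ in place of $a$, where $j=\lceil12C_0\rceil$. Since $\sigma_n(a/j)\le2j\sigma_n(a)$, the lemma follows. $\square$

Together with Algorithm 1, this lemma shows that the two quantities of Section 2 are equivalent.

**Lemma 4.2.** *For all $n\ge1$ and $a\ge0$, we have $\gamma_n(a)\asymp\sigma_n(a)$.*

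*Proof.* In Lemma 4.1, let $X$ maximize $Z^\top x$ over $\mathcal K(u,h)$, and let $s=\xi=0$. Then $\eta\le\delta(\mathbb EX)\le h$. Hence $\gamma_n(a)\le C\sigma_n(a)$.

For the converse, the case $a=0$ is Lemma 2.4(a). For $a>0$, take an $(n,12a)$-admissible triple and run $\mathcal A_{\rm local}(\mathcal K,n,L)$ on the losses $\epsilon_iz_i$. Every cumulative loss $L_i$ has norm at least $12a$, so $N(L_i,\lambda)$ is a cap of depth at most $\lambda/(12a)$. Its complexity is at most $\gamma_n(a)+\lambda/12$, and therefore $\lambda_n(L_i)\le12\gamma_n(a)$.

The algorithm's expected loss is zero. Lemma 3.1 thus bounds the value of the triple by $48\gamma_n(a)$. Finally, $\sigma_n(a)\le24\sigma_n(12a)$ by Lemma 2.4(b). $\square$

By Lemmas 2.4 and 4.2, changing $n$ or $a$ by a constant factor changes $\gamma_n(a)$ by at most a constant factor. They also give $\Gamma_1\gtrsim D$. We use both facts freely below.

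Let $M_t=\sum_{s\le t}\|c_s\|$ be the total size of the losses, and let $W_t=\sum_{s\le t}c_s^\top v_s$ be their total correlation with the hints. For $k\ge0$, *epoch* $k$ consists of the rounds $t$ with $2^k\le M_{t-1}+1<2^{k+1}$.

> **Algorithm 2** $\mathcal A_{\rm cap}$
>
> For $t=1,2,\dots$:
> 1. If $t$ is the first round of epoch $k$, start $\mathcal A_{\rm local}\big(\widehat{\mathcal K},\,2^{k+1},\,\sum_{s<t}\hat c_s\big)$.
> 2. Receive $(\hat x_t,s_t)$ from $\mathcal A_{\rm local}$ and play $x_t=\hat x_t-s_tv_t$.
> 3. Observe $c_t$ and pass $\hat c_t$ to $\mathcal A_{\rm local}$.

**Theorem 4.3.** *For arbitrary losses and hints of norm at most one, the regret of Algorithm 2 is*
$$\lesssim\ \sum_k\gamma_{2^k}(w_k),\qquad w_k=\min_{t\text{ in epoch }k}\max\{W_{t-1},0\},$$
*where the sum is over the epochs that occur. In particular, for every $\alpha\in(0,1]$, if at most $B$ hints are bad and $b=\min\{T,\lceil B/\alpha\rceil\}$, the regret is*
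$$\lesssim\ \mathfrak R_b(\mathcal K)+\sum_{k=0}^{\lfloor\log T\rfloor}\Gamma_{2^k}.$$

*Proof.* Let $\hat L=(S,-W)$ be a cumulative virtual loss, and let $a=\max\{W,0\}$. Take any random point $(X,s)$ of $N(\hat L,\lambda)\subseteq\widehat{\mathcal K}$. Its mean also lies in $N(\hat L,\lambda)$. Raising the last coordinate of the mean by the amount $\eta$ of Lemma 4.1 keeps it in $\widehat{\mathcal K}$ and lowers its loss by $W\eta$. Hence $a\eta\le\lambda$. Lemma 4.1 now gives $\mathfrak R_n(N(\hat L,\lambda))\le C\sigma_n(a)+\lambda/12$, so
$$\lambda_n(\hat L)\le12C\sigma_n(a)\lesssim\gamma_n(a).$$

The losses in epoch $k$ have total norm at most $2^k+1\le2^{k+1}$, so Lemma 3.1 applies to each epoch. Summing over epochs, the terms $m_{\widehat{\mathcal K}}$ telescope. Since $\mathcal K\times\{0\}\subseteq\widehat{\mathcal K}$, we have $m_{\widehat{\mathcal K}}(\sum_t\hat c_t)\le m(\sum_tc_t)$. This proves the first claim.

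For the second, note that $W_t\ge\alpha M_t-2B$ and that every epoch has $2^k\le T$. Epoch 0 contributes $\lesssim D\lesssim\Gamma_1$. If $k\ge1$ and $2^k\ge8B/\alpha$, then $w_k\ge\alpha2^{k-2}$, and the epoch contributes $\lesssim\Gamma_{2^k}$. Each remaining epoch has $2^k\le8b$ and contributes $\lesssim\mathfrak R_{2^k}(\mathcal K)$. By (2) and subadditivity, these last contributions sum to $\lesssim\mathfrak R_b(\mathcal K)$. $\square$

## 5 Lower Bounds

An admissible triple suggests an adversary that uses $v$ as the hint, a multiple of $L$ as the mean loss, and the tree as noise. This earns the value of the triple once. To earn it a logarithmic number of times, we let the mean loss follow the tree and traverse the tree more and more slowly.

**Theorem 5.1.** *Let $\alpha\le1/4$ and $T\ge2$. Then $V_T\gtrsim\Gamma_n\log(2T/n)$ for every $1\le n\le T$. This holds even if the adversary must use the same hint on all rounds.*

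*Proof.* We first show, for integers $k\ge0$, that
$$V_T\ge\frac{k+1}{512}\,\sigma_n(8\alpha n)\qquad\text{if }2^{k+1}\text{ divides }n\text{ and }2^kn\le T.\tag{6}$$
Put $a=8\alpha n\le2n$.

*Bounding the starting point.* Take an $(n,a)$-admissible triple $(v,L,z)$ of value at least $\sigma_n(a)/2$. Suppose that $\|L\|>n+2a$. Let $u=L/\|L\|$, choose a unit vector $v'$ with $u^\top v'=1$, and split the tree as in (3) using $u$ and $v'$. Since $\|L\|+\zeta-2a\ge0$, superadditivity gives
$$m(L+Z)\ge m(2au+Z')+(\|L\|+\zeta-2a)\,m(u).$$
Taking expectations shows that the admissible triple $(v',au,z'/2)$ has at least half the value of $(v,L,z)$. In either case, we may assume that $\|L\|\le n+2a$ and that the value is at least $\sigma_n(a)/4$.

Set $z_i=0$ for $i\le0$ and for $i>n$. Define
$$L_i=L+\sum_{l\le i}\epsilon_lz_l,\qquad\Delta_i=\mathbb E\,m(L_{i-1})-\mathbb E\,m(L_i).$$
Then $\|L_i\|\le6n$, $L_i^\top v\ge a$, and $\sum_i\Delta_i\ge\sigma_n(a)/4$.

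*The schedule.* Divide time into stages $l=0,\dots,k$, where stage $l$ consists of $n/2^{l+1}$ blocks of $4^l$ rounds. Number all blocks $j=1,\dots,J$, and note that $J<n$. Let block $j$ have length $n_j$ and end at time $t_j$, with $t_0=0$. Stage $l$ ends before time $2^ln\le T$. Its $r$-th block ends no earlier than time $r4^l$, so
$$\sum_{j=1}^Jt_j\ge(k+1)n^2/8.\tag{7}$$

*The adversary.* Fix an integer offset $o$ and draw the signs $\epsilon_i$ with $i\le o$ in advance. The hint is always $v$. Block $j$ simulates step $i=o+j$ of the tree. On each of its rounds, the adversary draws a fresh sign $\omega_t$ and plays
$$c_t=\frac{L_{i-1}}{8n}+\frac{t_j}{8n\,\kappa_{n_j}}\,\omega_tz_i.$$
At the end of the block, $\epsilon_i$ is set to the majority of these signs. After the last block, the losses are zero.

In stage $l$ we have $t_j\le2^ln$ and $\kappa_{n_j}\ge2^l/\sqrt2$. Thus $\|c_t\|\le3/4+\sqrt2/8\le1$. Also $c_t^\top v\ge a/(8n)=\alpha$ within the blocks, so no hint is bad.

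*The regret.* Given the past, a loss in block $j$ has mean $L_{o+j-1}/(8n)$. Every player therefore has expected total loss at least $\frac1{8n}\sum_jn_j\,\mathbb E\,m(L_{o+j-1})$. On the other hand,
$$\mathbb E\Big[\sum_tc_t\,\Big|\,\epsilon\Big]=\frac1{8n}\sum_j\big(t_jL_{o+j}-t_{j-1}L_{o+j-1}\big)=\frac{t_J}{8n}L_{o+J}.$$
By Jensen's inequality, the best action has expected loss at most $\frac{t_J}{8n}\mathbb E\,m(L_{o+J})$. Subtracting, the expected regret is at least
$$\frac1{8n}\sum_jn_j\sum_{j'=j}^{J}\Delta_{o+j'}=\frac1{8n}\sum_jt_j\Delta_{o+j}.$$

Now average over the offsets $o=1-J,\dots,n-1$. There are fewer than $2n$ of them, and each product $t_j\Delta_i$ with $1\le i\le n$ occurs exactly once. Some offset therefore gives regret at least $(\sum_jt_j)(\sum_i\Delta_i)/(16n^2)$. With (7), this proves (6).

*General $n$.* If $T\ge2n$, take the largest $k$ with $2^{2k+1}n\le T$, and apply (6) to $n'=2^{k+1}n$. We have $k+1\ge\frac14\log(2T/n)$. By Lemmas 2.4(b) and 4.2,
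$$\sigma_{n'}(8\alpha n')\ge\tfrac12\sigma_n(8\alpha n)\gtrsim\Gamma_n.$$
If $n\le T<2n$, apply the previous case to $\lfloor T/2\rfloor$, which lies between $n/3$ and $n$. $\square$

One bad hint can cancel the correlation of about $1/\alpha$ good ones. This accounts for the remaining term in (1).

**Theorem 5.2.** *Let $\alpha\le1/4$, $T\ge2$ and $b=\min\{T,\lceil B/\alpha\rceil\}$. Then $V_{T,B}\gtrsim\mathfrak R_b(\mathcal K)$, even with the same hint on all rounds.*

*Proof.* If $b<60$, then $\mathfrak R_b(\mathcal K)\lesssim D\lesssim\Gamma_1$ and Theorem 5.1 applies. Otherwise, let $n=\lfloor b/60\rfloor$ and $R=\mathfrak R_n(\mathcal K)$. Then $b\le120n$ and $n\le B/(48\alpha)$.

Take $v$ and $z$ as in (4), and a unit vector $u$ with $u^\top v=1$. Let $\beta_t\in\{\alpha,-1/2\}$ be independent variables of mean zero, so that $\Pr[\beta_t=-1/2]\le2\alpha$. Put $c_t=\beta_tu+\epsilon_tz_t/2$ and $S_t=\sum_{s\le t}c_s$. Then $\|c_t\|\le1$, and the hint $v$ is bad exactly when $\beta_t=-1/2$.

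Let $\tau$ be the time of the $B$-th bad hint, or $n$ if that comes first. The adversary plays $c_t$ up to time $\tau$ and zero afterwards. The player's expected loss is zero, so the expected regret is
$$-\mathbb E\,m(S_\tau)\ge-\mathbb E\,m(S_n)+\mathbb E\,m(S_n-S_\tau).$$
The first term on the right is at least $R/6$, by Jensen's inequality in the variables $\beta_t$ and (4). Conditionally on the first $\tau$ rounds, the later vectors $c_t$ are martingale differences in the unit ball. Proposition 2.1 therefore bounds the second term below by $-2R\Pr[\tau<n]$.

By Markov's inequality, $\Pr[\tau<n]\le2\alpha n/B\le1/24$. The regret is thus at least $R/12\gtrsim\mathfrak R_b(\mathcal K)$. $\square$

Theorems 4.3, 5.1 and 5.2 together prove (1).

## 6 Consequences

Throughout this section, $\alpha\le1/4$ and $T\ge2$. Theorem 5.1 with $n=T$, together with Lemmas 2.4(c) and 4.2, limits what hints can achieve in any geometry.

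**Corollary 6.1.** *Let $e=\mathfrak R_T(\mathcal K)/(DT)$. Then $V_T/(DT)\gtrsim\min\{e,\ e^2/\alpha\}$.*

For fixed $\alpha$, hints can thus at best square the normalized average regret. In particular, a family of problems with linear regret still has linear regret when hints are given.

Next we prove a converse to the logarithmic bound of [8]. Let
$$\rho=\sup_{\|u\|=1,\ h>0}\frac{(\operatorname{diam}\mathcal K(u,h))^2}{h}.$$
Two points $x,y\in\mathcal K$ lie in a common cap of depth $2\delta(\frac{x+y}2)$, and in no cap of depth less than $\delta(\frac{x+y}2)$. So $\rho$ is finite exactly when $\delta(\frac{x+y}2)\ge\mu\|x-y\|_*^2$ for some $\mu>0$ and all $x,y\in\mathcal K$. This is the definition of a strongly convex set.

**Corollary 6.2.** *We have $\sup_{T\ge2}V_T/\log T\asymp\rho/\alpha$. In particular, $V_T=O(\log T)$ if and only if $\mathcal K$ is strongly convex.*

*Proof.* By (1), with $T=2n^2$ in the lower bound, the left side is $\asymp\sup_n\Gamma_n$.

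Consider a cap of depth $h>0$ and diameter $\Delta>0$. We may assume $h\le\Delta$, since otherwise the same set is a cap of depth $\Delta$. For $n=\lfloor(\Delta/(\alpha h))^2\rfloor$, inequality (2) gives
$$\gamma_n(\alpha n/6)\ge\sqrt n\,\Delta/6\gtrsim\Delta^2/(\alpha h).$$
Hence $\sup_n\Gamma_n\gtrsim\rho/\alpha$.

Conversely, take a $(1,a)$-admissible triple with $a>0$. Let $x$ and $x'$ minimize $L$ and $L+Z$, and put $\Delta=\|x-x'\|_*$. As in Lemma 3.1, both $L^\top(x'-x)$ and $(L+Z)^\top(x-x')$ are at most $\Delta$. The first bound places $x$ and $x'$ in a cap of depth $\Delta/a$, so $\Delta\le\rho/a$. The mean of the second quantity is the value of the triple. Thus $\sigma_1(a)\le\rho/a$, and subadditivity gives $\sigma_n(\alpha n)\le\rho/\alpha$. $\square$

For $\ell_q$ balls we obtain the joint dependence on all parameters.

**Corollary 6.3.** *Let $\mathcal K$ be the unit ball of $\ell_q^d$, with $2\le q<\infty$, and let the losses be measured in the dual norm $\ell_p$. Put $R_n=\sqrt n\,\min\{n,d\}^{1/2-1/q}$ for $n\ge1$, and $R_0=0$. For $q=2$,*
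$$V_{T,B}\asymp\sqrt b+\alpha^{-1}\log(1+\alpha\sqrt T).$$
*For $q>2$, with constants that depend only on $q$,*
$$V_{T,B}\asymp R_b+\min\Big\{R_T,\ \alpha^{-\frac1{q-1}}\big(T\min\{T,d\}\big)^{\frac{q-2}{2q-2}}\Big\}.$$

*Proof.* We first show that $\mathfrak R_n(\mathcal K)=\sup_z\mathbb E\|Z\|_p\asymp R_n$. The scalar inequality $|x+y|^p+|x-y|^p\le2|x|^p+2|y|^p$ gives $\mathbb E\|Z\|_p^p\le n$. Also,
$$\mathbb E\|Z\|_p\le d^{1/p-1/2}\,\mathbb E\|Z\|_2\le d^{1/p-1/2}\sqrt n.$$
For the lower bound, use each of $k=\min\{n,d\}$ basis vectors $\lfloor n/k\rfloor$ times. Then $\mathbb E\|Z\|_p\ge k^{1/p}\kappa_{\lfloor n/k\rfloor}\ge R_n/2$.

Now let $h\le1$. For $x,y\in\mathcal K$, Clarkson's inequality states that $\|\frac{x+y}2\|_q^q+\|\frac{x-y}2\|_q^q\le1$. A cap of depth $h$ therefore has diameter at most $2(qh)^{1/q}\le3h^{1/q}$, and lies in a translate of $3h^{1/q}\mathcal K$. The cap in the direction of the first basis vector contains a $(d-1)$-dimensional $\ell_q$ ball of radius $h^{1/q}$.

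The hardest cap of depth $h$ thus has complexity $\asymp\min\{1,h\}^{1/q}R_n$. Optimizing over $h$ gives
$$\Gamma_n\asymp\min\Big\{R_n,\ \big(R_n^q/(\alpha n)\big)^{1/(q-1)}\Big\}.$$
For $q>2$, this expression grows geometrically along powers of two, so both sides of (1) have order $R_b+\Gamma_T$. For $q=2$, it equals $\min\{\sqrt n,1/\alpha\}$. We sum it for the upper bound and take $n=\min\{T,\lceil\alpha^{-2}\rceil\}$ for the lower bound. $\square$

For $q>2$, the exponent of $T$ doubles as $d$ grows from $2$ to $T$, although the modulus of convexity does not change.

Curvature is not needed for a polynomial gain either. Let $\mathcal K$ be the sum of the unit ball of $\ell_3^d$ and the segment $[-e_1,e_1]$, with losses in $\ell_{3/2}$, $d\ge T$ and $\alpha$ fixed. Each cap lies in the sum of the segment and a cap of the ball of the same depth. The cap of depth zero in direction $e_2$ is a translate of the segment. Hence $\Gamma_n\asymp\sqrt n$ for $n\le T$, with constants depending on $\alpha$. Hints reduce the regret on this set from order $T^{2/3}$ to order $\sqrt T$.

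Finally, we compare Follow-The-Leader, which [8] uses on uniformly convex sets, with the best possible algorithm.

**Corollary 6.4.** *Suppose that one hint is valid on all rounds. Then Follow-The-Leader has regret $\lesssim\sum_{k=0}^{\lfloor\log T\rfloor}\Gamma_{4^k}$. In particular, if $V_T=O(T^\beta)$ for some $\beta>0$, its regret is $O(T^{2\beta})$.*

*Proof.* Let $L_t=\sum_{s\le t}c_s$, let $x_{t+1}$ minimize $L_t$, and put $D_t=\|x_t-x_{t+1}\|_*$. The standard bound on the regret of Follow-The-Leader is $\sum_tc_t^\top(x_t-x_{t+1})\le\sum_t\|c_t\|D_t$. Rounds with $M_t<1$ contribute at most $D\lesssim\Gamma_1$.

If $2^k\le M_t<2^{k+1}$, then $\|L_t\|\ge\alpha2^k$ and $L_t^\top(x_t-x_{t+1})\le D_t$. So $x_t$ and $x_{t+1}$ lie in a cap of depth $D_t/(\alpha2^k)$. By (2), $\gamma_{4^k}(\alpha4^k/6)\ge2^kD_t/6$, which gives $D_t\lesssim2^{-k}\Gamma_{4^k}$. These rounds have total loss norm at most $2^k+1$, and the first claim follows. The second follows from Theorem 5.1. $\square$
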